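# A Provably Optimal Reweighting Algorithm for Misspecified Regression with Few Examples per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression data often come from $N$ different sources that supply $m$ examples each. The basic case is a fixed design with $m$ labels per point. We determine how accurately a linear functional of the best-fitting $d$-dimensional logistic model can be estimated when the sources are arbitrary and the model may be wrong. Let $n=Nm$. For bounded logits and leverage scores of order $d/N$, the minimax error is of order
$$n^{-1/2}+\big(\Theta(d/N)\big)^m$$
whenever $N\gtrsim dm\log^4 n$. For fixed $m$, root-$n$ estimation is therefore possible if and only if $n\gtrsim d^{2m/(2m-1)}$. With one label per point, the classical requirement $n\gtrsim d^2$ binds every estimator. Two labels lower it to $d^{4/3}$, and logarithmically many make it nearly linear. The upper bound holds for every analytic link with positive derivative. It is attained in polynomial time by giving complex weights to the examples within each source.

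## 1 Introduction

Logistic regression and other generalized linear models are often fitted in order to learn one number: a coefficient, the score of a test point, or the gap between two items. Ideally, the error in that number is comparable to its standard error, with no extra factor depending on the dimension. Confidence bounds of this kind underlie experimental design, ranking and bandit algorithms.

Formally, let $P_1,\dots,P_N$ be unknown distributions on $\mathbb R^d\times[-1,1]$, called *sources*. We observe independent examples $(x_{ij},y_{ij})\sim P_i$ for $j=1,\dots,m$, and write $n=Nm$. Given a link $\varphi$, the target $\theta^*$ solves
$$\sum_{i=1}^N \mathbb E_{P_i}\big[x\,(\varphi(x^\top\theta^*)-y)\big]=0. \tag{1}$$
For the logistic link, $\theta^*$ minimizes the logistic loss averaged over the sources. We do not assume that $\mathbb E[y\mid x]=\varphi(x^\top\theta^*)$, or that the sources resemble each other. In a *fixed design*, $x$ is constant under each $P_i$, so the data are $N$ points with $m$ labels each.

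Define
$$\Sigma=\sum_i\mathbb E_{P_i}[xx^\top],\qquad H=\sum_i\mathbb E_{P_i}[\varphi'(x^\top\theta^*)\,xx^\top],$$
and assume $\Sigma\succ0$. The *leverage score* $\tau_i$ of source $i$ is the supremum of $x^\top\Sigma^{-1}x$ over its support. Put $\tau=\max_i\tau_i$ and $D=\sum_i\tau_i$. Always $d\le D\le N\tau$. In a fixed design these are the usual leverage scores, and $D=d$.

The maximum likelihood estimator (MLE) can have bias of order $d/n$, which exceeds its standard error unless $n\gtrsim d^2$. This is called the *quadratic barrier* [13, 16]. For fixed designs it takes the form of a *burn-in condition* $\tau\lesssim1/d$. Jun et al. [9] proved a confidence bound under such a condition and left the optimal condition open. Mason et al. [14] asked whether the resulting $d^2$ cost is inherent or is due to the MLE. Standard bias corrections rely on a correct model or on identically distributed data. *Without either assumption, can any estimator break the quadratic barrier? If so, what is the optimal condition?*

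### 1.1 Our Contribution

We answer both questions. The answer depends on $m$.

- **Upper bound.** We give a polynomial-time estimator whose error in a direction $v$ equals the classical linear term of the MLE, up to
$$\|v\|_{\Sigma^{-1}}\Big(\sqrt\tau\,\mathrm{polylog}(n)+\sqrt{D/\tau}\,(C\tau)^m\Big)$$
(Theorem 2). We need only small leverage scores and bounded $|x^\top\theta^*|$.
- **Lower bound.** The term $\sqrt{D/\tau}\,(C\tau)^m$ is necessary for every estimator, up to the value of $C$, even for a known fixed design (Theorem 4).
- **Sharp thresholds.** For each fixed $m$, the two bounds give matching thresholds with no logarithmic gap (Corollary 5).

| Examples per source | Sample size for root-$n$ error | Largest admissible leverage in a fixed design |
|---|---|---|
| $1$ | $d^2$ | $d^{-1}$ |
| $2$ | $d^{4/3}$ | $d^{-1/3}$ |
| fixed $m$ | $d^{2m/(2m-1)}$ | $d^{-1/(2m-1)}$ |
| $\lceil\log d\rceil$ | $d\,\mathrm{polylog}(n)$ suffices | $1/\mathrm{polylog}(n)$ suffices |

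Our constants depend on the bound on $|x^\top\theta^*|$. The upper bound also applies to correctly specified models. The lower bound uses misspecification, so it makes no claim about them.

### 1.2 Prior Work

For a correctly specified logistic model, Jun et al. [9] obtain a dimension-free confidence width for the MLE under a burn-in condition that requires about $d^2$ samples. Unlike ours, their constants do not depend on the size of the logits. Mason et al. [14] argue that the bias of the MLE may force this cost, and conjecture that a corrected estimator needs only $d^{4/3}$ samples. Bae and Lee [1] use a one-step correction in logistic bandits. Entrywise bounds for Bradley–Terry scores on general graphs [4, 7] also assume a correct model. The misspecified fixed-design target (1) was studied in fixed dimension by Fahrmeir [5].

For i.i.d. data, Lin et al. [13] show that the jackknife gives root-$n$ inference for general Z-estimators when $n\gtrsim d^{3/2}$, up to logarithms. Chang et al. [3] reach the same exponent for misspecified least squares. Higher-order methods go further for smooth functionals [10, 17]. These results use identical distribution or a correct model. Our subject is what can be achieved without them.

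Complex-valued pseudo-data were used to remove bias by Stefanski [18] and by Stefanski, Novick and Devanarayan [19]. Our weights come from the zeros of the truncated exponential series, studied by Szegő [20]. We replace one source at a time, as in Lindeberg's method. The lower bound uses moment-matching priors [2, 11] and the fact that $m$ labels identify only $m$ moments of a population of Bernoulli parameters [21]. The main technical step is Lemma 7, which bounds the total nonlinear influence of all sources in a given direction, without a dimension factor.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. For complex vectors, $\top$ is the transpose and $\mathsf H$ is the conjugate transpose. Examples are indexed by $\alpha=(i,j)$. We put $z_\alpha=x_\alpha^\top\theta^*$ and $\widehat\Sigma=\frac1m\sum_\alpha x_\alpha x_\alpha^\top$.

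**Standing assumption.** There is a known $B$ such that $|x^\top\theta^*|\le B$ on every support. The link is real-analytic near $[-B,B]$, with $\varphi'>0$ there.

This covers the logistic, identity and exponential links. It gives constants $r>0$ and $\kappa\ge1$ such that $\varphi$ is holomorphic near
$$\mathcal R=\{z\in\mathbb C:\ |\mathrm{Re}\,z|\le B+r,\ |\mathrm{Im}\,z|\le r\},$$
with $\mathrm{Re}\,\varphi'\ge1/\kappa$ and $|\varphi|,|\varphi'|,|\varphi''|\le\kappa$ on $\mathcal R$. We fix a sufficiently small constant $b\le r/3$, depending on $\kappa$. The constants $c,C$ depend only on $\varphi$ and $B$, and never on $m$. For $\delta\in(0,1/2)$, let $L=\log(n/\delta)$.

## 2 Our Approach

### 2.1 Constructing the Weights

Define $w_1,\dots,w_m\in\mathbb C$ by
$$\prod_{j=1}^m(1+w_jz)=\sum_{k=0}^m\frac{z^k}{k!}. \tag{2}$$
For $m=2$ the weights are $(1\pm\sqrt{-1})/2$. The next lemma, proved in Appendix A, says that polynomials of degree at most $m$ are unbiased when evaluated at an average with these weights.

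**Lemma 1.** *We have $\sum_jw_j=1$ and $|w_j|\le5/m$. Let $Z_1,\dots,Z_m$ be i.i.d., bounded, centered random vectors in a finite-dimensional complex space. Then $\mathbb E\,Q(\sum_jw_jZ_j)=0$ for every homogeneous complex polynomial $Q$ of degree between $1$ and $m$.*

Given shifts $\sigma\in\mathbb Z_m^N$, example $\alpha=(i,j)$ receives the weight $\omega_\alpha=w_{j+\sigma_i}$, with the index taken modulo $m$. We would like to find a zero near $\theta^*$ of
$$G_\omega(\theta)=\sum_\alpha\omega_\alpha x_\alpha\big(\varphi(x_\alpha^\top\theta)-y_\alpha\big),\qquad\theta\in\mathbb C^d.$$

### 2.2 Main Algorithm

The map $G_\omega$ need not be monotone, so we modify it away from current guesses $\zeta_\alpha\in[-B,B]$ for the values $z_\alpha$. Let $[z]_\alpha$ be the point nearest to $z$ in the closed disc of radius $b$ about $\zeta_\alpha$. Put $u_\alpha=\omega_\alpha-1/m$ and
$$\varphi_\alpha(z)=\varphi([z]_\alpha)+\varphi'(\zeta_\alpha)\,(z-[z]_\alpha),$$
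$$\widetilde G(\theta)=\sum_\alpha x_\alpha\Big(\tfrac1m\varphi(x_\alpha^\top\theta)+u_\alpha\varphi_\alpha(x_\alpha^\top\theta)-\omega_\alpha y_\alpha\Big).$$
Let $\mathcal K=\{\theta\in\mathbb C^d:x_\alpha^\top\theta\in\mathcal R\text{ for all }\alpha\}$. The routine $\mathrm{Fit}(\sigma,\zeta)$ returns $\tilde\theta\in\mathcal K$ satisfying the variational inequality
$$\mathrm{Re}\,(\theta-\tilde\theta)^{\mathsf H}\widetilde G(\tilde\theta)\ge0\qquad\text{for all }\theta\in\mathcal K. \tag{3}$$
We will show that $\widetilde G$ is strongly monotone with high probability. If it is not, the output may be arbitrary.

> **Algorithm 1: Reweighted regression**
>
> **Input:** the examples grouped by source, $\varphi$ and $B$.
>
> 1. Set $\zeta_\alpha=0$ for all $\alpha$.
> 2. Repeat $\lceil\log_2N\rceil$ times: draw a fresh uniform $\sigma\in\mathbb Z_m^N$, compute $\tilde\theta=\mathrm{Fit}(\sigma,\zeta)$, and set each $\zeta_\alpha$ to $\mathrm{Re}\,x_\alpha^\top\tilde\theta$ clipped to $[-B,B]$.
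> 3. Draw a fresh uniform $\sigma$. Compute $\tilde\theta^{(k)}=\mathrm{Fit}(\sigma+k\mathbf 1,\zeta)$ for $k=1,\dots,m$.
> 4. **Return** $\hat\theta=\frac1m\sum_k\mathrm{Re}\,\tilde\theta^{(k)}$.

Our guarantee compares the error with the linear term in the classical expansion of the MLE,
$$\Lambda=\frac1mH^{-1}\sum_\alpha x_\alpha\big(y_\alpha-\varphi(z_\alpha)\big).$$

**Theorem 2.** *Suppose $\tau L^4\le c$. For every fixed $v\in\mathbb R^d$, with probability at least $1-\delta$,*
$$\big|v^\top(\hat\theta-\theta^*-\Lambda)\big|\le\|v\|_{\Sigma^{-1}}\Big(C\sqrt\tau\,L^2+\sqrt{D/\tau}\,(C\tau)^m\Big).$$

**Remark 3.** In a fixed design the terms $u_\alpha\varphi_\alpha$ cancel within each source. Step 2 is then unnecessary, and each call simply fits the model to the complex labels $\sum_j\omega_{ij}y_{ij}$.

**Theorem 4.** *Take the logistic link and $B=2$. For all integers $d,q,m\ge1$, there are a fixed design with $N=dq$ and $\tau=1/q$, and a vector $v$, with the following property. For every estimator $T$, there are Bernoulli label distributions satisfying the standing assumption under which, with probability greater than $1/4$,*
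$$|T-v^\top\theta^*|\ge c\,\|v\|_{\Sigma^{-1}}\Big(m^{-1/2}+\sqrt{d/\tau}\,(\tau/240)^m\Big).$$

**Corollary 5.**

*(a) Consider logistic problems with $B=2$ and $\tau\le2d/N$, and measure error in units of $\|v\|_{(\Sigma/N)^{-1}}$. If $N\ge Cdm\log^4n$, the smallest error that can be guaranteed with probability $3/4$ lies between*
$$c\,n^{-1/2}+(cd/N)^m\qquad\text{and}\qquad C\,n^{-1/2}+(Cd/N)^m.$$
*The lower bound holds for all $N\ge d$. Hence, for fixed $m$ and $n\to\infty$, error $O(n^{-1/2})$ is attainable if and only if $n=\Omega(d^{2m/(2m-1)})$.*

*(b) In any fixed design with $\tau\le c\min\{d^{-1/(2m-1)},\,1/(mL^4)\}$, with probability at least $1-2\delta$,*
$$|v^\top(\hat\theta-\theta^*)|\le C\,\|v\|_{(m\Sigma)^{-1}}\sqrt{\log(2/\delta)}.$$
*For fixed $m$, no estimator has such a guarantee on all designs of leverage at most $\tau$ if $\tau\,d^{1/(2m-1)}\to\infty$.*

*Proof.* By (1), $v^\top\Lambda$ has mean zero. It is a sum of independent terms of size at most $C\sqrt\tau\,\|v\|_{\Sigma^{-1}}/m$, with total variance at most $C\|v\|^2_{\Sigma^{-1}}/m$. Bernstein's inequality bounds it by $C\|v\|_{\Sigma^{-1}}\sqrt{\log(2/\delta)/m}$ with probability $1-\delta$.

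In both parts $\sqrt\tau L^2\le Cm^{-1/2}$. For (a), apply Theorem 2 with $D/\tau\le N$. For (b), use $D=d$ and $\sqrt d\,C^m\tau^{m-1/2}\le C2^{-m}$, which holds for small $c$.

The lower bounds follow from Theorem 4. For (a), take $q=\lfloor N/d\rfloor$ and add sources with $x=0$. For (b), take $q=\lceil1/\tau\rceil$. ∎

## 3 Proof of Theorem 2

The algorithm commutes with invertible linear changes of coordinates. In Sections 3 and 4 we therefore assume $\Sigma=I$ and $\|v\|=1$. Then $\|x\|^2\le\tau_i$ on source $i$, and $I/\kappa\preceq H\preceq\kappa I$. For a large constant $C_1$, put
$$\rho=C_1\sqrt\tau\,L,\qquad\beta=\sqrt{D/\tau}\,(C_1\tau)^m.$$
We have $1/n\le\tau\le\rho$. By the choice of $c$ in Theorem 2, we may take $\rho$ to be below any given constant. In particular, $\rho\le b/4$ and $n$ is large.

Consider one call to Fit. Let $S=\{\alpha:|\zeta_\alpha-z_\alpha|>b/2\}$ be the set of bad guesses, and let $s=|S|/m$. Put $e_\alpha=\varphi_\alpha(z_\alpha)-\varphi(z_\alpha)$, which vanishes outside $S$. Let $\Lambda_\omega=-H^{-1}G_\omega(\theta^*)$. We use two structural conditions.

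**(S1)** There is $\theta^\circ\in\mathbb C^d$ such that
$$\max_\alpha|x_\alpha^\top(\theta^\circ-\theta^*)|\le\rho,\qquad\|G_\omega(\theta^\circ)\|\le\beta+\rho,\qquad|v^\top(\theta^\circ-\theta^*-\Lambda_\omega)|\le C\rho L.$$

**(S2)** We have $\frac12I\preceq\widehat\Sigma\preceq2I$, and
$$\Big\|\sum_\alpha u_\alpha\varphi'(\zeta_\alpha)x_\alpha x_\alpha^\top\Big\|\le\rho,\qquad\Big\|\sum_\alpha u_\alpha e_\alpha x_\alpha\Big\|\le\rho\sqrt s.$$

Section 4 shows that both hold in all calls with probability at least $1-\delta$. The rest of this section is deterministic.

**Lemma 6.** *Under (S1) and (S2), the solution of (3) is unique and satisfies $\|\tilde\theta-\theta^\circ\|\le C(\beta+\rho+\rho\sqrt s)$.*

*Proof.* We have $\varphi_\alpha(z)-\varphi'(\zeta_\alpha)z=\varphi([z]_\alpha)-\varphi'(\zeta_\alpha)[z]_\alpha$. This function is $\kappa b$-Lipschitz, because projection onto a disc is nonexpansive. Also $|u_\alpha|\le6/m$, and $\mathrm{Re}\,\varphi'\ge1/\kappa$ on the convex set $\mathcal R$. For $\theta,\theta'\in\mathcal K$ and $h=\theta-\theta'$, it follows that
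$$\mathrm{Re}\,h^{\mathsf H}\big(\widetilde G(\theta)-\widetilde G(\theta')\big)\ge\Big(\frac1\kappa-6\kappa b\Big)h^{\mathsf H}\widehat\Sigma h-\rho\|h\|^2\ge\frac{\|h\|^2}{4\kappa}. \tag{4}$$
So (3) has a unique solution in the compact convex set $\mathcal K$. Since $\theta^\circ\in\mathcal K$, combining (3) and (4) gives $\|\tilde\theta-\theta^\circ\|\le4\kappa\|\widetilde G(\theta^\circ)\|$.

Next,
$$\widetilde G(\theta^\circ)=G_\omega(\theta^\circ)+\sum_\alpha u_\alpha x_\alpha\,(\varphi_\alpha-\varphi)(x_\alpha^\top\theta^\circ).$$
For $\alpha\notin S$, the point $x_\alpha^\top\theta^\circ$ is within $b$ of $\zeta_\alpha$, so its term vanishes. For $\alpha\in S$, the last factor is $e_\alpha+O(\rho)$. The terms $e_\alpha$ contribute at most $\rho\sqrt s$, by (S2). The matrix with rows $x_\alpha^\top$ has norm at most $\sqrt{2m}$. So the $O(\rho)$ terms contribute at most $(6/m)\sqrt{2m}\cdot C\rho\sqrt{|S|}\le C\rho\sqrt s$. ∎

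**Proof of Theorem 2.** Let $s'$ be the value of $s$ after an update in Step 2. A new guess can be bad only if $|x_\alpha^\top(\tilde\theta-\theta^\circ)|\ge b/4$. Since $\widehat\Sigma\preceq2I$, Lemma 6 gives
$$s'\le\frac{32}{b^2}\|\tilde\theta-\theta^\circ\|^2\le C(\beta+\rho)^2+\frac s2.$$
Initially $s\le N$, so after Step 2 we have $s\le C(\beta+\rho)^2+1$.

By Lemma 6 and (S1), every call in Step 3 now satisfies
$$|v^\top(\tilde\theta-\theta^*-\Lambda_\omega)|\le C(\beta+\rho L).$$
Over these $m$ calls, each example receives each of $w_1,\dots,w_m$ once. The vectors $\Lambda_\omega$ therefore average to the real vector $\Lambda$. Averaging and taking real parts proves the theorem. ∎

## 4 Satisfying the Structural Conditions

In this section, *with high probability* means with failure probability $O(\delta/n^3)$. We use three standard inequalities.

- **Matrix Bernstein [22].** Let $Z_i$ be independent, centered, complex $d_1\times d_2$ matrices with $\|Z_i\|\le R$. Suppose $\sum_i\mathbb EZ_iZ_i^{\mathsf H}$ and $\sum_i\mathbb EZ_i^{\mathsf H}Z_i$ have norm at most $W$. Then $\|\sum_iZ_i\|\le C(\sqrt{Wt}+Rt)$ with probability at least $1-(d_1+d_2)e^{-t}$.
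- **Freedman [6].** Consider a complex martingale started at zero, with increments at most $R$ and total conditional variance at most $W$. Its maximum modulus obeys the same bound with probability at least $1-4e^{-t}$.
- **Hoeffding [8].** The scalar Bernstein inequality remains valid for sampling without replacement.

### 4.1 The Influence of One Source

Fix the shifts. For a finitely supported complex measure $\nu$, write
$$G_\nu(\theta)=\int x\,(\varphi(x^\top\theta)-y)\,d\nu,\qquad J_\nu(\theta)=\int\varphi'(x^\top\theta)\,xx^\top d\nu.$$
Appendix B shows that, to prove (S1), we may replace the sources by distributions on at most $e^{CL}$ points of their original supports. We keep $\theta^*$, $H$ and the $\tau_i$ unchanged. The new measure $P=\sum_iP_i$ satisfies
$$\int xx^\top dP\preceq2I,\qquad\|J_P(\theta^*)-H\|\le1/n,\qquad\|G_P(\theta^*)\|\le1/n. \tag{5}$$
Let $\|\theta\|_\infty$ be the maximum of $|x^\top\theta|$ over these points. Then $\|\theta\|_\infty\le\sqrt\tau\|\theta\|$.

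Replacing source $i$ by its weighted sample adds the measure
$$V_i=\sum_j\omega_{ij}\big(\delta_{(x_{ij},y_{ij})}-P_i\big),$$
where $\delta_{(x,y)}$ is a point mass. By Lemma 1, $|V_i|$ has mass at most $6$, and $\mathbb E|V_i|\le6P_i$. Cauchy–Schwarz gives
$$\sum_i\mathbb E\Big(\int|a^\top x|\,d|V_i|\Big)^2\le72\|a\|^2\qquad\text{for all }a\in\mathbb C^d. \tag{6}$$

Call a pair $(\nu,\theta)$ *regular* if $\nu$ is supported on the same points and
$$\int xx^\top d|\nu|\preceq12I,\qquad\|J_\nu(\theta^*)-H\|\le\rho,\qquad\|\theta-\theta^*\|_\infty\le\rho.$$

**Lemma 7.** *Fix a regular pair $(\nu,\theta)$, and put $\lambda_i=-H^{-1}G_{V_i}(\theta^*)$. For each $i$ there is a function $\Delta_i$ of $V_i$ with*
$$G_{\nu+V_i}(\theta+\Delta_i)=G_\nu(\theta),$$
*such that, for all $a\in\mathbb C^d$ and $U\subseteq\{1,\dots,N\}$:*

*(a) $\|\Delta_i\|\le C\sqrt\tau$ and $\sum_i\mathbb E|a^\top\Delta_i|^2\le C\|a\|^2$;*

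*(b) $\|\Delta_i-\lambda_i\|\le C\rho\sqrt\tau$ and $\sum_i\mathbb E|a^\top(\Delta_i-\lambda_i)|^2\le C\rho^2\|a\|^2$;*

*(c) $\big\|\sum_{i\in U}\mathbb E\Delta_i\big\|\le(C\tau)^m\big(\sum_{i\in U}\tau_i/\tau\big)^{1/2}$.*

*These constants do not depend on $C_1$.*

*Proof.* If $\tau_i=0$, take $\Delta_i=0$. Otherwise let $R_i=c_1/\sqrt{\tau\tau_i}$, where $c_1$ is a constant much smaller than $b$. Then $R_i\ge c_1/\tau\ge2$.

*Step 1: solving on a large disc.* For complex $|t|\le R_i$, consider the equation
$$F_t(\Delta):=G_\nu(\theta+\Delta)-G_\nu(\theta)+tG_{V_i}(\theta+\Delta)=0$$
on the ball $\|\Delta\|\le b/\sqrt\tau$. On this ball $\|\theta+\Delta-\theta^*\|_\infty\le2b$. The Jacobian of $F_t$ therefore differs from $H$ by at most
$$\rho+24\kappa b+6\kappa R_i\tau_i\le\frac1{2\kappa}.$$
Also $\|H^{-1}F_t(0)\|\le C|t|\sqrt{\tau_i}\le b/(2\sqrt\tau)$. So $\Delta\mapsto\Delta-H^{-1}F_t(\Delta)$ maps the ball to itself and contracts by a factor $1/2$. Its fixed point $\Delta_i(t)$ is a uniform limit of holomorphic iterates, so it is holomorphic in $t$. It satisfies
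$$\|\Delta_i(t)\|\le C|t|\sqrt{\tau_i}. \tag{7}$$

Set $\Delta_i=\Delta_i(1)$, and expand $\Delta_i(t)=\sum_{l\ge1}t^l\Delta_{i,l}$. By the implicit function theorem, for small $t$ the solution is a fixed holomorphic function of $tV_i$. Each coordinate of $\Delta_{i,l}$ is thus a homogeneous polynomial of degree $l$ in $V_i$. Lemma 1 gives
$$\mathbb E\Delta_{i,l}=0\qquad(1\le l\le m). \tag{8}$$

*Step 2: bounding the total influence.* Define
$$M_i(a)=\frac1{R_i}\max_{|t|\le R_i}|a^\top\Delta_i(t)|,\qquad A=\sup_{\|a\|=1}\sum_i\mathbb E\,M_i(a)^2.$$
By (7), $A$ is finite. We claim that $A\le C$.

Let $J=J_\nu(\theta)$. Then $\|J-H\|\le C\rho$ and $\|J^{-1}\|\le2\kappa$. For a unit vector $a$, put $a'=J^{-\top}a$. Expanding $G_\nu$ in the equation $F_t(\Delta)=0$, at $\Delta=\Delta_i(t)$, gives
$$|a^\top\Delta|\le C|t|\int|a'^\top x|\,d|V_i|+C\int|a'^\top x|\,|x^\top\Delta|^2\,d|\nu|.$$
By Cauchy–Schwarz, the square of the last integral is at most
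$$\int|x^\top\Delta|^2d|\nu|\cdot\int|a'^\top x|^2|x^\top\Delta|^2d|\nu|\ \le\ \frac{12b^2}\tau\,R_i^2\int|a'^\top x|^2M_i(x)^2\,d|\nu|.$$
Consequently,
$$M_i(a)^2\le C\Big(\int|a'^\top x|\,d|V_i|\Big)^2+\frac{Cb^2}\tau\int|a'^\top x|^2M_i(x)^2\,d|\nu|.$$
Take expectations and sum over $i$. For the first term use (6). For the second use $\sum_i\mathbb EM_i(x)^2\le A\|x\|^2\le A\tau$. We obtain $A\le C+Cb^2A$, where $C$ depends only on $\kappa$. Since $b$ is small, the claim follows.

*Step 3: the three bounds.* Cauchy's estimate gives
$$|a^\top\Delta_{i,l}|\le M_i(a)\,R_i^{1-l}. \tag{9}$$
Hence $|a^\top\Delta_i|\le2M_i(a)$. Together with (7) and Step 2, this proves (a).

By (8) and (9), $|a^\top\mathbb E\Delta_i|\le2R_i^{-m}\,\mathbb EM_i(a)$. Apply Cauchy–Schwarz over $i\in U$, use $R_i^{-2m}\le(\tau/c_1)^{2m}\tau_i/\tau$, and take the supremum over unit $a$. This proves (c).

For (b), the terms with $l\ge2$ satisfy $|a^\top(\Delta_i-\Delta_{i,1})|\le C\tau M_i(a)$, where $M_i(a)\le C\sqrt\tau\|a\|$ and $\tau\le\rho$. The first-order term is $\Delta_{i,1}=-J^{-1}G_{V_i}(\theta)$, so
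$$|a^\top(\Delta_{i,1}-\lambda_i)|\le C\int|a^\top(J^{-1}-H^{-1})x|\,d|V_i|+C\rho\int|a^\top H^{-1}x|\,d|V_i|.$$
Since $\|J^{-1}-H^{-1}\|\le C\rho$, both bounds in (b) follow from (6), Step 2 and $\|x\|\le\sqrt\tau$. ∎

### 4.2 Replacing All Sources

**Lemma 8.** *For any fixed shifts, (S1) holds with high probability.*

*Proof.* Let $\pi$ be an independent uniform ordering of the sources. Let $\mathcal F_k$ record $\pi(1),\dots,\pi(k)$ and the examples of those sources. Put $\nu_k=P+\sum_{l\le k}V_{\pi(l)}$, so that $G_{\nu_N}=G_\omega$.

The matrices $J_{V_i}(\theta^*)$ are independent and centered, with norm at most $C\tau$. By (6), their variance parameter is at most $C\tau$. Apply matrix Bernstein for each $k$, given $\pi$. With (5), this shows that $\|J_{\nu_k}(\theta^*)-H\|\le\rho$ for all $k$, with high probability. Also $\widehat\Sigma\preceq2I$ with high probability, by Lemma 9 below and the coupling in Appendix B. Then
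$$\int xx^\top d|\nu_k|\preceq2I+5\widehat\Sigma\preceq12I.$$

Set $\theta_0=\theta^*$. While $(\nu_{k-1},\theta_{k-1})$ is regular, apply Lemma 7 to this pair and define
$$\mu_k=\mathbb E[\Delta_{\pi(k)}\mid\mathcal F_{k-1}],\qquad\theta_k=\theta_{k-1}+\Delta_{\pi(k)}-\mu_k.$$
Freeze the process at the first irregular pair. By construction, $\theta_k$ is a martingale.

*The process stays regular.* Given $\mathcal F_{k-1}$, the next source is uniform among $N-k+1$ candidates. By Lemma 7(a), the $k$-th increment of $a^\top\theta_k$ has conditional variance at most $C\|a\|^2/(N-k+1)$. The total conditional variance is at most $CL\|a\|^2$, and the increments are at most $C\sqrt\tau\|a\|$.

Apply Freedman's inequality with $a=x$ for each of the $e^{CL}$ support points. With high probability,
$$\max_k\|\theta_k-\theta^*\|_\infty\le C\sqrt\tau L\le\rho.$$
On these events no pair is irregular. Take $\theta^\circ=\theta_N$. The first bound in (S1) holds.

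*The endpoint is an approximate zero.* We have $G_{\nu_k}(\theta_k+\mu_k)=G_{\nu_{k-1}}(\theta_{k-1})$. The map $G_{\nu_k}$ is $12\kappa$-Lipschitz on the segment from $\theta_k$ to $\theta_k+\mu_k$. Therefore
$$\|G_\omega(\theta^\circ)\|\le\frac1n+12\kappa\sum_k\|\mu_k\|.$$
By Bernstein's inequality without replacement, with high probability the last $h$ sources have total leverage at most $2Dh/N+C\tau L$, for every $h$. Lemma 7(c) then gives
$$\sum_k\|\mu_k\|\le\frac{(C\tau)^m}{\sqrt\tau}\sum_{h=1}^N\frac{\sqrt{2Dh/N+C\tau L}}h\le\frac{(C\tau)^m}{\sqrt\tau}\cdot C\big(\sqrt D+\sqrt{\tau L^3}\big).$$
Since $\tau L^3\le1\le D$, the second bound in (S1) follows for large $C_1$.

*The endpoint is nearly linear.* Each $\lambda_i$ has mean zero. So $\theta_k-\theta^*-\sum_{l\le k}\lambda_{\pi(l)}$, stopped at the same time as above, is a martingale. By Lemma 7(b), its increments in direction $v$ are at most $C\rho\sqrt\tau$, and their total conditional variance is at most $C\rho^2L$. Freedman's inequality bounds its final value in that direction by $C\rho L$. Finally,
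$$\sum_i\lambda_i=\Lambda_\omega+H^{-1}G_P(\theta^*),$$
and the last term has norm at most $\kappa/n$. This gives the third bound. ∎

### 4.3 Success Probability

**Lemma 9.** *In each call to Fit, (S2) holds with high probability.*

*Proof.* The matrix $\widehat\Sigma-I$ is a sum of independent centered matrices whose norms and variance parameter are $O(\tau)$. Matrix Bernstein gives $\|\widehat\Sigma-I\|\le1/2$.

Condition on data satisfying this bound, and on $\zeta$. The shifts in the call are independent and uniform, so $\mathbb Eu_\alpha=0$. Group both sums in (S2) by source.

The terms of the matrix sum have norm at most $C\tau$, and their variance parameter is at most $C\tau\|\widehat\Sigma\|$. So this sum has norm at most $\rho$ with high probability.

For the vector sum, let $s_i\le1$ be the fraction of the examples of source $i$ that lie in $S$. The term of source $i$ has norm at most $C\sqrt\tau s_i$, and $\sum_is_i^2\le s$. Matrix Bernstein for $d\times1$ matrices bounds the sum by $CL\sqrt{\tau s}\le\rho\sqrt s$. ∎

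The algorithm makes $m+\lceil\log_2N\rceil\le2n$ calls, and the shifts are independent of the data. By Lemmas 8 and 9 and a union bound, both conditions hold in all calls with probability at least $1-\delta$. This completes the proof of Theorem 2.

**Running Time.** In the norm defined by $\widehat\Sigma$, the operator $\widehat\Sigma^{-1}\widetilde G$ is strongly monotone by (4), and it is $O(1)$-Lipschitz. For a small constant $\eta$, the iteration
$$\theta\leftarrow\mathrm{Proj}_{\mathcal K}\big(\theta-\eta\,\widehat\Sigma^{-1}\widetilde G(\theta)\big),$$
with projection in that norm, is therefore a contraction. It reaches accuracy $1/n$ in $O(\log n)$ steps, and this error is absorbed by $\rho$ in Lemma 6. Each projection is a convex quadratic program with $2d$ real variables and $4n$ constraints. The weights come from factoring one polynomial of degree $m$. The total time is polynomial in $n$ and $d$.

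## 5 Proof of Theorem 4

For each coordinate $k$, take $q$ sources whose covariate is the $k$-th standard basis vector. Source $i$ has Bernoulli labels with mean $p_i\in[2/3,5/6]$. Then $\Sigma=qI$ and $\tau=1/q$. Equation (1) gives
$$\theta_k^*=g(\bar p_k),\qquad g(p)=\log\frac p{1-p},$$
where $\bar p_k$ is the average of the $q$ means for coordinate $k$. All logits lie in $[0,2]$. Let $v=\mathbf 1$, and put
$$\varepsilon_1=\sqrt{d/(qm)},\qquad\varepsilon_2=d\,(240q)^{-m}.$$
Since $\|v\|_{\Sigma^{-1}}=\sqrt{d/q}$, we must force an error of at least $c(\varepsilon_1+\varepsilon_2)$.

**The parametric term.** Compare $p_i\equiv3/4$ with $p_i\equiv3/4+1/(20\sqrt{dqm})$. The Kullback–Leibler divergence of the second data law from the first is at most $1/75$, so their total variation distance is below $1/10$. Since $g'\ge4$, the targets differ by at least $\varepsilon_1/5$. In one of the two cases, the error is at least $\varepsilon_1/10$ with probability greater than $1/4$. This proves the theorem when $\varepsilon_2\le16\varepsilon_1$. Assume from now on that $\varepsilon_2>16\varepsilon_1$.

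**Two indistinguishable priors.** Let $h=1/(6(m+1))$. For $0\le l\le m+1$, give the point $2/3+lh$ mass $2^{-m}\binom{m+1}l$. Let $\pi_+$ consist of the points with $m+1-l$ even, and $\pi_-$ of the others. Both are probability measures. By the mean value theorem for finite differences, for every smooth $f$,
$$\int f\,d(\pi_+-\pi_-)=2^{-m}h^{m+1}f^{(m+1)}(\xi)\qquad\text{for some }\xi\in[2/3,5/6]. \tag{10}$$
Draw all the $p_i$ independently from $\pi_+$, or all from $\pi_-$. The probability of any string of $m$ labels is a polynomial of degree $m$ in $p_i$. By (10), the data have exactly the same law under the two priors.

**The targets are far apart.** On $[2/3,5/6]$,
$$g^{(m+1)}(p)=m!\,\big((1-p)^{-m-1}+(-1)^mp^{-m-1}\big)\ge\tfrac12\,m!\,3^{m+1}.$$
Switch the $q$ sources of one coordinate from $\pi_-$ to $\pi_+$, one at a time. At each switch, apply (10) conditionally on the other means. The expectation of $g(\bar p_k)$ increases in total by at least
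$$q\cdot2^{-m}\Big(\frac hq\Big)^{m+1}\frac{m!\,3^{m+1}}2=\frac{q^{-m}\,m!}{(4(m+1))^{m+1}}\ge\frac{q^{-m}}{(m+1)(4e)^{m+1}}\ge(240q)^{-m}.$$
So the two prior means of $v^\top\theta^*$ differ by at least $\varepsilon_2$.

Each prior is at most twice the symmetric binomial law on its grid, so $\mathrm{Var}(p_i)\le h^2(m+1)/2=1/(72(m+1))$. As $g'\le7.2$ on our interval, $\mathrm{Var}(v^\top\theta^*)\le\varepsilon_1^2$. By Chebyshev's inequality, under either prior the target is within $\varepsilon_2/4$ of its mean with probability at least $15/16$.

Suppose that, for every choice of the $p_i$, the estimator had error below $\varepsilon_2/4$ with probability at least $3/4$. Then, with probability at least $11/16$ in each case, it would lie above the midpoint of the two means under $\pi_+$ and below it under $\pi_-$. This is impossible, because its law is the same under both priors. ∎

**Remark 10.** The covariates need not coincide across sources. Multiplying them by distinct factors close to $1$ changes the targets and leverage scores arbitrarily little. The label probability is then a function of $x$, and the obstruction is ordinary misspecification.

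## 6 Conclusion and Future Work

Without a correct model or identically distributed data, the number of examples per source determines how far bias can be reduced. With $m$ examples, an estimator can cancel the first $m$ orders of each source's noise. The next order depends on a moment that the data do not identify. This gives the threshold $n\asymp d^{2m/(2m-1)}$.

Three questions remain. First, our lower bound concerns the worst design, and particular designs may admit smaller thresholds. Second, we do not determine the rate when the model is known to be nearly correct. Third, we have not optimized the dependence on $B$, which matters in logistic bandits [9, 14]. Self-concordance [12, 15] may improve it.

## References

1. S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
2. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
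3. W. Chang, A. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
4. Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
5. L. Fahrmeir. Maximum likelihood estimation in misspecified generalized linear models. *Statistics*, 1990.
6. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
7. R. Han, Y. Luo and Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
9. K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
10. V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, 2022.
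11. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
12. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.
13. L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
14. B. Mason, K.-S. Jun and L. Jain. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.
15. D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.*, 2021.
16. S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.
17. J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
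18. L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Statist.*, 1989.
19. L. Stefanski, S. Novick and V. Devanarayan. Estimating a nonlinear function of a normal mean. *Biometrika*, 2005.
20. G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 1924.
21. K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
22. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## Appendix A: Proof of Lemma 1

The right side of (2) is $e^z+O(z^{m+1})$. Taking logarithms near zero gives
$$\sum_jw_j=1,\qquad\sum_jw_j^k=0\quad(2\le k\le m).$$
For $|z|\le m/5$,
$$\Big|e^z-\sum_{k\le m}\frac{z^k}{k!}\Big|\le e^{|z|}\frac{|z|^{m+1}}{(m+1)!}\le e^{m/5}(e/5)^{m+1}<e^{-m/5}\le|e^z|.$$
So the polynomial in (2) has no zero in this disc. Its zeros are $-1/w_j$, which gives $|w_j|\le5/m$.

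Let $f$ be a complex linear form, and let $\gamma_k$ be the cumulants of $f(Z_1)$. Then $\gamma_1=0$. For $V=\sum_jw_jZ_j$ and small $t$,
$$\log\mathbb E\,e^{tf(V)}=\sum_{k\ge1}\frac{\gamma_kt^k}{k!}\sum_jw_j^k=O(t^{m+1}).$$
Hence $\mathbb E[f(V)^l]=0$ for $1\le l\le m$. The $l$-th powers of linear forms span the homogeneous polynomials of degree $l$, so the lemma follows. ∎

## Appendix B: Reduction to Finite Supports

For each $i$, draw a pool of $M=\lceil(n/\delta)^8\rceil$ independent examples from $P_i$. Let $P_i'$ be its empirical distribution, and let $P'=\sum_iP_i'$. The pools contain at most $e^{CL}$ points in total. They inherit the bounds on $\|x\|$ and $|x^\top\theta^*|$.

The three quantities
$$\int xx^\top dP'-I,\qquad J_{P'}(\theta^*)-H,\qquad G_{P'}(\theta^*)$$
have mean zero and expected squared Frobenius norm at most $Cd/M$. Since $d\le n$, Markov's inequality shows that $P'$ satisfies (5) with high probability.

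Now draw $m$ indices with replacement from each pool. An index repeats within some pool with probability at most $Nm^2/M$. Given that none repeats, the selected examples have exactly the law of the original data. So the two data laws are within total variation distance $O(\delta/n^3)$.

For fixed shifts, (S1) is an event about the observed examples alone. It therefore suffices to prove it for data drawn from the $P_i'$, conditionally on pools that satisfy (5). The pools are used only in the analysis. ∎
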